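# Attaining the joint oracle in polynomial time: false discovery rate control for sparse signals under known Gaussian dependence

Claude

*Autonomous unpublished manuscript*

This paper studies multiple testing of $m$ normal means when the non-null proportion $p$ tends to zero. The correlation matrix is known and has smallest eigenvalue bounded away from zero, but is otherwise arbitrary. The non-null means have exponential tails on a scale $p^{-o(1)}$. We show that the joint local false discovery rates can be approximated in polynomial time with vanishing relative error, up to a mean additive error below any prescribed power of $p$. When $mp$ grows at least as a power of $m$ and the signal distribution is estimated accurately enough, the resulting plug-in procedure has false discovery rate at most $\alpha+o(1)$. Its marginal false non-discovery rate is at most $1+o(1)$ times the minimum over all rules with marginal false discovery rate at most $\alpha$, provided that this minimum exceeds a fixed power of $p$. Suitable estimators are constructed for a nonparametric class of signals under moderate sparsity, and for finite mixtures of detectable signals under any polynomial sparsity.

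**Keywords and phrases:** Joint oracle rule, Large scale multiple testing, Local false discovery rate, Long-range dependence.

## 1. INTRODUCTION

Since the work of Benjamini and Hochberg [1], the false discovery rate has been a standard error criterion for large-scale testing. Suppose that a rule rejects $R$ of $m$ hypotheses, making $N_{10}$ false rejections and missing $N_{01}$ non-nulls. With $0/0=0$, its false discovery rate and its marginal false discovery and non-discovery rates are
$$\mathrm{FDR}=E\Big(\frac{N_{10}}{R}\Big),\qquad \mathrm{mFDR}=\frac{E(N_{10})}{E(R)},\qquad \mathrm{mFNR}=\frac{E(N_{01})}{E(m-R)}.$$
For independent statistics, Sun and Cai [20] found the rule with the smallest mFNR at a given mFDR.

Xie, Cai, Maris and Li [21] extended this theory to dependent statistics. Their normal model is
$$X=\mu+Z,\qquad Z\sim \mathrm N(0,\Sigma). \tag{1}$$
The pairs $(\theta_i,\mu_i)$ are independent of each other and of $Z$. Here $\theta_i\sim\mathrm{Bernoulli}(p)$, with $\mu_i=0$ if $\theta_i=0$ and $\mu_i\sim F$ if $\theta_i=1$. The optimal rule thresholds the joint oracle statistics $T_{\mathrm{OR},i}=\mathrm{pr}(\theta_i=0\mid X)$, whose direct evaluation takes exponential time.

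Theorems 6 and 7 of [21] assume that $p\to0$ and that the eigenvalues of $\Sigma$ are bounded below, and the proof of the latter uses short-range dependence. They state that the marginal statistics $T_{\mathrm{MG},i}=\mathrm{pr}(\theta_i=0\mid X_i)$ approximate $T_{\mathrm{OR},i}$, and that a marginal plug-in procedure is asymptotically valid and optimal. The errors there are measured by differences, which say little when $p\to0$. Indeed, $E(1-T_{\mathrm{OR},i})=p$, and the rule that rejects nothing has $\mathrm{mFNR}=p$. A feasible optimal procedure for more general dependence was left as an open problem.

Heller and Rosset [10] showed numerically that the joint rule can be far more powerful than the marginal one, and computed it for small blocks and for equicorrelation. Karmakar, Heller and Rosset [15] conditioned on a fixed neighborhood, and proved optimality among rules that use only that neighborhood. Han and Zhang [9] treated empirical Bayes estimation under general correlation, with the marginal oracle as the regret benchmark.

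For regression with a sparse Gram matrix, [12, 13, 14] obtained optimal rates of selection and testing errors, but not their constants. Kumar et al. [16] sampled spike-and-slab posteriors in polynomial time under restricted isometry conditions. The closest result is that of Ghosh and Chakrabarti [7]. They attained the Bayes risk of the joint oracle with ratio one, in the sense of [2], for a known one-factor covariance and normal signals of which a non-vanishing fraction is missed.

In this paper we obtain ratio-one optimality for every known correlation matrix with eigenvalues bounded below, under the tail, sparsity and estimation conditions of Sections 2 and 3. No banding, factor structure, sparsity of $\Sigma^{-1}$ or upper bound on the eigenvalues is required. The result also covers strong signals, for which the optimal mFNR is an arbitrarily high fixed power of $p$. Unlike the marginal procedure of [21], our procedure uses $\Sigma$ and needs more than consistency from the estimators.

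The transformation $\Sigma^{-1}X$ is taken from [8], and the use of small connected sets in a thresholded graph from [12, 14]. One step of the proof is a Peierls argument for polymer models; see [6]. The main new step is to locate, from the data, a layer around each hypothesis that separates it from the rest of the posterior up to a small *relative* error.

## 2. THE JOINT ORACLE AND THE RELATIVE CRITERION

The quantities $p$, $F$ and $\Sigma$ may depend on $m$. Write $\Omega=\Sigma^{-1}$, $L=\log(1/p)$ and $s=mp$. Our assumptions are as follows.

(A) $p\to0$ as $m\to\infty$.

(B) Model (1) holds, and $\Sigma$ is known with $\Sigma_{ii}=1$.

(C) The smallest eigenvalue of $\Sigma$ is at least a constant $\kappa>0$.

(T) The tuning parameter $a=a_m$ satisfies $a\ge L^2$, $\log a=o(L)$ and $\int e^{|u|/a}\,dF(u)\le2$.

The first three correspond to (A)–(C) of [21], whose short-range assumption (D) is dropped. If $m^{-1}\le p\le m^{-\gamma}$ for a constant $\gamma>0$, the choice $a=(\log m)^2$ satisfies (T) whenever the signals are bounded by $\log m$, or are centered normal with standard deviation at most $\log m$.

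We fix $\alpha\in(0,1)$ and an integer $k\ge3$. The letter $C$ denotes constants that may change from line to line. They depend on $k$, $\kappa$, $\alpha$ and the constants in the hypotheses, but not on $m$ or $i$. Note that $a^C=p^{-o(1)}$. All bounds are asserted for sufficiently large $m$.

Let $\mathrm{mFNR}^*(\alpha)$ be the infimum of the mFNR over all rules with $\mathrm{mFDR}\le\alpha$. These rules may be randomized, may know $p$, $F$ and $\Sigma$, and may take unlimited time. The next result gives a condition under which this benchmark exceeds a power of $p$.

**Proposition 1.** *Assume* (A)–(C). *If $F([-b\sqrt L,b\sqrt L])\ge p^b$ for a constant $b>0$, then*
$$\mathrm{mFNR}^*(\alpha)\ge\{1-o(1)\}\,p^{1+b+b^2/\kappa}.$$

## 3. LOCAL APPROXIMATION TO THE JOINT ORACLE PROCEDURE

### 3.1 Local oracle rule

Call distinct indices $i,j$ *adjacent* if $|\Omega_{ij}|>a^{-5}$. Write $\Omega=\Omega^{\rm s}+\Omega^{\rm w}$, where $\Omega^{\rm s}$ keeps the diagonal and the entries of adjacent pairs. Each row of $\Omega$ has squared norm at most $\kappa^{-2}$, so all degrees in this graph are at most $a^{10}/\kappa^2$. Let $B_i$ be the ball of radius $r=4k^2+3k$ around $i$. Then $|B_i|\le a^C$.

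For a finite measure $\lambda'$, a vector $y$ and an index set $S$, define the weight
$$w(S;\lambda',y)=\int\exp\big(u^{\rm T}y_S-\tfrac12u^{\rm T}\Omega_{SS}u\big)\prod_{j\in S}\lambda'(du_j),\qquad w(\emptyset;\lambda',y)=1. \tag{2}$$
The local statistic $T_i(\lambda',y)$ is computed in three steps.

1. For $h=1,\dots,2k$, let layer $h$ consist of the indices at distance $h(2k+1)$ from $i$. Let $V_h$ be the total weight of the connected sets of size at most $k$ that meet layer $h$.
2. Choose the first $h$ that minimizes $V_h$. Let $I$ be the set of indices at distance less than $h(2k+1)$ from $i$.
3. Among the sets $S\subset I$ with $|S|\le k$, let $\Xi_1$ be the total weight of those containing $i$, and $\Xi_0$ that of the others. Put $T_i(\lambda',y)=\Xi_0/(\Xi_0+\Xi_1)$.

Let $\lambda$ be the restriction of $pF/(1-p)$ to $[-a^2,a^2]$. Let $\lambda_a$ be its image under rounding toward zero to multiples of $a^{-3}$. With $\bar\mu=E(\mu_1)$, set
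$$Y=\Omega X-\bar\mu\,\Omega^{\rm w}\mathbf 1,\qquad T_{\mathrm{LO},i}=T_i(\lambda_a,Y).$$
Given $\Omega$, $\lambda_a$ and $\bar\mu$, all $m$ statistics can be computed in $O(m^2+ma^C)$ arithmetic operations.

**Theorem 1.** *Assume* (A)–(C) *and* (T). *For every $i$ there is a function $D_i(X)\ge0$ with $E(D_i)\le a^Cp^k$ such that*
$$|T_{\mathrm{LO},i}-T_{\mathrm{OR},i}|\le \frac Ca\min(T_{\mathrm{OR},i},\,1-T_{\mathrm{OR},i})+D_i. \tag{3}$$

Thus even posterior probabilities that are powers of $p$ are recovered to first order, once $k$ is large enough. A first consequence concerns weighted classification, with loss $(N_{10}+vN_{01})/m$ and Bayes risk $\mathcal R_v^*$.

**Corollary 1.** *Under the assumptions of Theorem 1, for every $v>0$, the rule that rejects when $T_{\mathrm{LO},i}<v(1-T_{\mathrm{LO},i})$ has risk at most $(1+C/a)\mathcal R^*_v+(1+v)a^Cp^k$.*

### 3.2 Estimating the local oracle statistics

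Let $M=\min\{a^2,\max(\sqrt L,\sup_{u\in\operatorname{supp}F}|u|)\}$. We require the following accuracy from an estimator $\hat\lambda$ of $\lambda$, whose total mass is denoted by $\hat p$.

(E) For a constant $C_0$, with probability at least $1-C_0p^k$, we have $p/2\le\hat p\le2p$ and
$$|w(S;\hat\lambda,y)-w(S;\lambda,y)|\le \frac{C_0}{a}\,w(S;\lambda,y)+p^k \tag{4}$$
for all $|S|\le k$ and all $y$ with $\|y_S\|_\infty\le3kM/\kappa$.

The estimator may use the same data $X$. Rounding changes the exponent in (2) by $O(1/a)$ in this range, so $\lambda_a$ satisfies (E). The next result gives two cases in which $p$ and $F$ are unknown.

**Proposition 2.** *Assume* (A)–(C) *and* (T). *In each of the following cases, there is an estimator satisfying* (E) *that is computable in polynomial time and has polynomially many atoms.*

(i) *$F$ is any distribution on $\{b_1\sqrt L\le|u|\le b_2\sqrt L\}$, where $0<b_1\le b_2$ are fixed, and $p\ge m^{-\gamma_0}$ for a constant $\gamma_0=\gamma_0(k,\kappa,b_1,b_2)>0$.*

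(ii) *For a constant $\gamma>0$, $m^{-1+\gamma}\le p\le m^{-\gamma}$ and $a=(\log m)^2$. The distribution $F$ has a known number $J$ of atoms $b_h\sqrt L$, with fixed distinct $b_h$ and fixed positive masses, and $b_h^2\,\Omega_{ii}\ge2+\gamma$ for all $h$ and $i$.*

The estimators are described in the proof. Apart from $a$, they use only $X$, $\Sigma$ and, in case (ii), $J$.

### 3.3 Asymptotic validity and optimality of the local plug-in procedure

The plug-in statistics omit the centering term in $Y$. The few hypotheses for which this term matters are flagged and placed first in the ranking. Specifically, flag $i$ if $\max_{j\in B_i}|(\Omega^{\rm w}\mathbf 1)_j|>\hat p^{-2/3}$. Put $\hat T_i=0$ if $i$ is flagged, and $\hat T_i=T_i(\hat\lambda,\Omega X)$ otherwise. With $\zeta=a^{-1/3}$, define
$$\hat R=\max\Big\{l:\ \sum_{j=1}^l\hat T_{(j)}\le(\alpha+\zeta)\,l\Big\}. \tag{5}$$
The procedure $\hat\delta$ rejects the $\hat R$ hypotheses with the smallest $\hat T_i$ if $\hat R>\zeta^2m\hat p$, and rejects nothing otherwise. It runs in polynomial time for $\lambda_a$ and for the estimators of Proposition 2.

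**Theorem 2.** *Assume* (A)–(C), (T) *and* (E), *and let $mp\ge m^\gamma$ for a constant $\gamma>0$.*

(i) *$\mathrm{FDR}(\hat\delta)\le\alpha+C\zeta$. If $\limsup \mathrm{mFNR}^*(\alpha)/p<1$, then also $\mathrm{mFDR}(\hat\delta)\le\alpha+C\zeta$.*

(ii) *$\mathrm{mFNR}(\hat\delta)\le(1+C\zeta)\,\mathrm{mFNR}^*(\alpha)+a^Cp^k$.*

(iii) *If the condition of Proposition 1 holds and $k>1+b+b^2/\kappa$, then*
$$\limsup_{m\to\infty}\frac{\mathrm{mFNR}(\hat\delta)}{\mathrm{mFNR}^*(\alpha)}\le1 .$$

The extra condition in (i) says that the optimal rule finds a non-vanishing fraction of the signals. The condition of Proposition 1 holds in both cases of Proposition 2.

## 4. COMPARISON WITH THE MARGINAL PROCEDURE

No choice of cutoff gives the marginal statistics property (iii), even under short-range dependence.

**Proposition 3.** *Let $\Sigma$ consist of $2\times2$ diagonal blocks with fixed correlation $\rho\in(0,1)$. Let $p=m^{-\beta}$ with $0<\beta<1$, and let $F$ be the point mass at $b\sqrt L$, where $b>0$ and $2(1-\rho^2)<b^2<2$. Then $\mathrm{mFNR}^*(\alpha)=o(p)$. In contrast, every rule that rejects the hypotheses with the smallest $T_{\mathrm{MG},i}$, with any data-dependent cutoff and with $\limsup\mathrm{mFDR}<1$, has $\mathrm{mFNR}\sim p$.*

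This example satisfies assumptions (A)–(D) of [21] and falls under Proposition 2(ii). The marginal procedure misses almost all signals, while the local plug-in procedure finds almost all of them.

## 5. DISCUSSION

For sparse signals and known $\Sigma$, the exponential cost of the joint oracle can be avoided without a first-order loss and without restricting the range of dependence.

Several limitations remain. The exponent in $a^C$ grows quickly with $k$, so our result concerns polynomial complexity and is not a tested algorithm. Condition (E) has been verified for unknown $F$ only in the two cases of Proposition 2. Theorem 2 allows a vanishing excess in the level, whereas Corollary 1 needs no such allowance. Its benchmark is the class of rules with bounded mFDR; rules constrained only in FDR can gain by trading errors between realizations [10, 18]. Unknown $\Sigma$ and non-vanishing $p$ are not covered.

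## APPENDIX A. PROOFS

Put $\xi=\Omega Z\sim\mathrm N(0,\Omega)$. An event is called *negligible* if its probability is $O(p^K)$ for every $K$. The matrix $\Omega_{SS}^{-1}$ is the conditional covariance of $Z_S$ given the other coordinates, so its diagonal entries are at most one. Together with (C), this gives
$$|S|^{-1}I\preceq\Omega_{SS}\preceq\kappa^{-1}I,\qquad \det\Omega_{SS}\ge1,\qquad \Omega_{ij}^2\le(1-\kappa)\Omega_{ii}\Omega_{jj}\quad(i\ne j). \tag{6}$$
For the last inequality, take $S=\{i,j\}$ to get $1-\Omega_{ij}^2/(\Omega_{ii}\Omega_{jj})\ge1/\Omega_{ii}\ge\kappa$.

*Proof of Proposition 1.* If $\mathrm{mFDR}(\delta)\le\alpha$, then $E(N_{10})\le\alpha s/(1-\alpha)$. Hence the numbers $q_i=\mathrm{pr}(\delta_i=0\mid\theta_i=0)$ have average $1-O(p)$. Given the other means, the likelihood ratio of $\mu_i=0$ to $\mu_i=u$ has second moment $\exp(u^2\Omega_{ii})$ under the latter. The Cauchy–Schwarz inequality gives
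$$q_i^2\le e^{u^2/\kappa}\,\mathrm{pr}(\delta_i=0\mid\theta_i=1,\mu_i=u).$$
Integrate over $|u|\le b\sqrt L$, sum over $i$, and use $\mathrm{mFNR}\ge E(N_{01})/m$. □

Two lemmas prepare the proof of Theorem 1.

**Lemma 1.** *For every index $j$ and index set $N$,*
$$\mathrm{pr}\Big\{\Big|\sum_{l\in N}\Omega^{\rm w}_{jl}(\mu_l-\bar\mu)\Big|>a^{-3}\Big\}\le4e^{-a/2}.$$

*Proof.* By (T), $E|\mu_l|^n\le2p\,n!\,a^n$ for $n\ge1$. In particular $|\bar\mu|\le2pa$, and $E\,e^{x(\mu_l-\bar\mu)}\le\exp(4pa^2x^2)$ for $|x|\le1/(2a)$. The coefficients are bounded by $a^{-5}$ and their squares sum to at most $\kappa^{-2}$. So the moment generating function of the sum at $\pm a^4/2$ is at most $\exp(pa^{10}/\kappa^2)\le2$. Apply Markov's inequality. □

Since $a\ge L^2$, the event in Lemma 1 is negligible. Now define
$$T_i^\circ=\mathrm{pr}\{\theta_i=0\mid X,\ (\mu_l)_{l\notin B_i}\}.$$
With $B=B_i$, once the means outside $B$ are given, a sufficient statistic for $\mu_B$ is
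$$W=\Omega_{BB}\mu_B+\xi_B .$$
Thus $T_i^\circ$ is a function of $(\mu_B,\xi_B)$.

**Lemma 2.** *For each $i$ there is a random variable $d_i\ge0$ with $E(d_i)\le a^Cp^k$ and the following property. Whenever $\lambda'$ satisfies* (4) *in place of $\hat\lambda$, and $\max_{j\in B_i}|y_j-Y_j|\le a^{-3}$,*
$$|T_i(\lambda',y)-T_i^\circ|\le\frac Ca\min(T_i^\circ,1-T_i^\circ)+d_i .$$

*Proof.* Let $B^-$ be the ball of radius $r-1$ around $i$. It contains every set used in computing $T_i$, and its members have no neighbors outside $B$. In this proof $w(S)=w(S;\lambda,W)$, and $V_h$ and $\Xi_\vartheta$ $(\vartheta=0,1)$ are formed from these weights. If $S_1,S_2\subset B$ are disjoint sets of size at most $k$ with no edge between them, their cross term in (2) is at most $k^2a^4a^{-5}$ in absolute value. Therefore
$$e^{-k^2/a}w(S_1)w(S_2)\le w(S_1\cup S_2)\le e^{k^2/a}w(S_1)w(S_2). \tag{7}$$

*Step 1: some layer has small weight.* Let $\mathcal E$ be the event that

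(a) $B$ contains at most $k$ non-nulls, each with $|\mu_j|\le M$;

(b) $|\xi_j|\le(2kL/\kappa)^{1/2}$ and $|Y_j-W_j|\le2a^{-3}$ for all $j\in B^-$;

(c) $\min_hV_h\le1/a$.

Condition (a) fails with probability at most $(p|B|)^{k+1}+2|B|e^{-a}$. For $j\in B^-$,
$$Y_j-W_j=\sum_{l\notin B}\Omega^{\rm w}_{jl}(\mu_l-\bar\mu)-\bar\mu\sum_{l\in B}\Omega^{\rm w}_{jl},$$
and the last term is at most $a^Cp$ in absolute value. By Lemma 1 and the normal tail bound, (b) fails with probability at most $a^Cp^k$.

To treat (c), fix $(\theta,\mu)$ satisfying (a). Let zone $h$ consist of the indices whose distance from $i$ is within $k$ of $h(2k+1)$. The $2k$ zones are disjoint subsets of $B$. Hence there is a set $H$ of $k$ zones containing no non-null.

Every set counted in $V_h$ lies in zone $h$ together with all its neighbors. For $h\in H$ we therefore have $|W_j-\xi_j|\le ka^{-3}$ on these sets, and sets from different zones have no edge between them. Expand the product of the $V_h$ and use $E\exp(u^{\rm T}\xi)=\exp(u^{\rm T}\Omega u/2)$. The quadratic terms within each set cancel, and the remaining terms in the exponent are $O(1/a)$. Since $\lambda$ has mass at most $2p$,
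$$E\Big(\prod_{h\in H}V_h\ \Big|\ \theta,\mu\Big)\le e^{C/a}\{(1+2p)^{|B|}-1\}^k\le a^Cp^k .$$
If (c) fails, this product exceeds $a^{-k}$. Markov's inequality now yields $\mathrm{pr}(\mathcal E^c)\le a^Cp^k$.

*Step 2: a layer of small weight separates the posterior.* Write $\pi_\vartheta=\mathrm{pr}(\theta_i=\vartheta\mid W)$, so that $\pi_0=T_i^\circ$. By Bayes' formula there is a number $c(W)>0$ with the following property. For $S\subset B$, the product $c(W)w(S)$ is the conditional probability, given $W$, that the non-nulls in $B$ form the set $S$ and have means in $[-a^2,a^2]$.

Let $\epsilon$ be the conditional probability, given $W$, that (a) fails. Then $E(\epsilon)\le a^Cp^k$. Let $U_\vartheta$ be the total weight of the sets $S\subset B$ with $|S|\le k$ and $\mathrm I(i\in S)=\vartheta$. Then
$$c(W)U_\vartheta\ge\pi_\vartheta-\epsilon .$$

Take any layer with $V_h\le C/a$, and form $\Xi_\vartheta$ from its interior. Let $U'$ be the total weight of the subsets of $B$ of size at most $k$ lying strictly beyond this layer.

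A set counted in $U_\vartheta$ that avoids the layer splits into an interior and an exterior part, with no edge between them. A set that meets the layer has a connected component that meets it. This component is too small to reach $i$, so deleting it leaves a set counted in $U_\vartheta$. By (7),
$$U_\vartheta\le e^{k^2/a}(\Xi_\vartheta U'+V_hU_\vartheta).$$
Conversely, distinct pairs of interior and exterior sets have distinct unions, so (7) gives $c(W)\Xi_\vartheta U'\le e^{k^2/a}\pi_\vartheta$. Hence
$$(1-C/a)(\pi_\vartheta-\epsilon)\le c(W)U'\,\Xi_\vartheta\le(1+C/a)\pi_\vartheta .$$
Summing over $\vartheta$ and dividing removes the common factor $c(W)U'$, and gives
$$\Big|\frac{\Xi_\vartheta}{\Xi_0+\Xi_1}-\pi_\vartheta\Big|\le C\Big(\frac{\pi_\vartheta}a+\epsilon\Big). \tag{8}$$
The division is justified when $\epsilon\le1/4$, and otherwise (8) is trivial.

*Step 3: the computed weights.* On $\mathcal E$ we have $|y_j-W_j|\le3a^{-3}$ and $|y_j|\le3kM/\kappa$ for $j\in B^-$. By (2) and (4),
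$$|w(S;\lambda',y)-w(S)|\le Cw(S)/a+p^k$$
for all $S\subset B^-$ with $|S|\le k$. There are at most $a^C$ such sets. By (c), the layer selected from the computed weights has $V_h\le C/a$, so (8) applies to it.

The computed sums differ from $\Xi_\vartheta$ by at most $C\Xi_\vartheta/a+a^Cp^k$. Since $\Xi_0\ge1$, they satisfy (8) with an additional term $a^Cp^k$. The left side of (8) is the same for both values of $\vartheta$, which gives the minimum in the statement. Take $d_i=\mathrm I(\mathcal E^c)+C\epsilon+a^Cp^k$. □

*Proof of Theorem 1.* Apply Lemma 2 with $(\lambda_a,Y)$ and take conditional expectations given $X$. Since $E(T_i^\circ\mid X)=T_{\mathrm{OR},i}$, Jensen's inequality gives (3) with $D_i=E(d_i\mid X)$. □

*Proof of Corollary 1.* By (3), the posterior loss of the $i$th decision is at most
$$(1+C/a)\big[\min\{T_{\mathrm{LO},i},v(1-T_{\mathrm{LO},i})\}+(1+v)D_i\big].$$
Use (3) again to replace $T_{\mathrm{LO},i}$ by $T_{\mathrm{OR},i}$, and take expectations. □

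The remaining proofs need a concentration inequality. We use Theorem 1 of Chen, Dafnis and Paouris [4]. It states that if centered jointly normal vectors $G_1,\dots,G_n$ have joint covariance at most $q$ times its block-diagonal part, then
$$E\prod_l f_l(G_l)\le\prod_l\{Ef_l(G_l)^q\}^{1/q} \tag{9}$$
for nonnegative measurable $f_l$. This inequality was used for empirical Bayes problems in [9]. We combine it with a coloring argument as in [11].

**Lemma 3.** *Let $g_i\in[0,1]$ be a function of $(\theta_j,\mu_j,\xi_j)_{j\in B_i}$, and let $e=\sum_iE(g_i)$. For $x>0$,*
$$\mathrm{pr}\Big(\Big|\sum_ig_i-e\Big|>x\Big)\le2\exp\Big\{-\frac{x^2}{a^C(e+x)}\Big\}.$$

*Proof.* Color the indices with $n\le a^C$ colors so that indices of the same color have disjoint balls. By (6), inequality (9) applies to the vectors $\xi_{B_i}$ of one color, with $q=\max_i|B_i|/\kappa$. Apply it given $(\theta,\mu)$. Then use the independence of $(\theta,\mu)$ across disjoint balls, Jensen's inequality, and Hölder's inequality across colors. For $|t|\le1$ this gives
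$$E\exp\Big(\frac t{nq}\sum_ig_i\Big)\le\prod_i(Ee^{tg_i})^{1/(nq)}\le\exp\Big\{\frac{(t+t^2)e}{nq}\Big\}.$$
Markov's inequality with $t=\pm x/\{2(e+x)\}$ completes the proof. □

*Proof of Proposition 2(i).* We combine characteristic functions, as in [3], with the removal of principal factors, as in [5]. Let $G=(1-p)\delta_0+pF$, write $\chi$ for Fourier transforms, and put $\psi(t)=e^{-\mathrm it\bar\mu}\chi_G(t)$.

Let $\Pi$ project onto the orthogonal complement of $\mathbf 1$ and of the eigenvectors of $\Sigma$ with eigenvalue above $\sqrt m$. Then $I-\Pi$ has rank at most $\sqrt m+1$, and $\Pi\Sigma\Pi\preceq\sqrt m\,I$. Define
$$\hat\psi(t)=\sum_j\exp\{\mathrm it(\Pi X)_j\}\Big/\sum_j\exp\{-t^2(\Pi\Sigma\Pi)_{jj}/2\}.$$
By Jensen's inequality, the denominator is at least $me^{-t^2/2}$.

The vector $\Pi X$ differs from $\mu-\bar\mu\mathbf 1+\Pi Z$ by a vector with expected squared norm $O(\sqrt m)$. Replacing the former by the latter changes the numerator by $O(|t|m^{3/4})$ in mean absolute value. After this replacement the ratio has mean $\psi(t)$. The numerator then has conditional variance $O(t^2m^{3/2})$ given $\mu$, by the Gaussian Poincaré inequality, and its conditional mean has variance at most $m$. Hence
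$$E|\hat\psi(t)-\psi(t)|\le C(1+|t|)e^{t^2/2}m^{-1/4}. \tag{10}$$

Let $t_m^2=(\log m)/8$. Consider distributions $G'$ on $m^{-1}\mathbb Z\cap[-a,a]$ and shifts $x\in m^{-1}\mathbb Z\cap[-1,1]$ such that
$$\frac1m\sum_{t\in m^{-1}\mathbb Z,\ |t|\le t_m}|e^{-\mathrm itx}\chi_{G'}(t)-\hat\psi(t)|\le m^{-1/8}.$$
Let $(\hat G,\hat x)$ maximize $G'\{0\}$ among them. For each $x$ this is a convex program, and solving it to accuracy $1/m$ suffices below. Let $\hat\lambda$ be the restriction of $\hat G/\hat G\{0\}$ to $\mathbb R\setminus\{0\}$, or zero if this is undefined.

By (10) and Markov's inequality, with probability at least $1-m^{-1/17}$ the rounded version of $(G,\bar\mu)$ is feasible. On this event $\hat G\{0\}\ge1-p$. Moreover, with $\Delta=\bar\mu-\hat x$,
$$\int_{-t_m}^{t_m}|\chi_{\hat G}(t)-e^{-\mathrm it\Delta}\chi_G(t)|\,dt\le3m^{-1/8}, \tag{11}$$
because the integrand is $O(a)$-Lipschitz.

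Put $\sigma^2=t_m/\sqrt L$, which is bounded below, and $f(u)=\exp(-\sigma^2u^2/2)$. Integrating against the $\mathrm N(0,\sigma^2)$ density in (11) gives
$$1-p\le\hat G\{0\}\le\int f\,d\hat G\le(1-p)f(\Delta)+p\int f(u-\Delta)\,dF(u)+Cm^{-1/8}+2e^{-t_m\sqrt L/2}.$$
This forces $\Delta\to0$. The last integral is then at most $\exp(-b_1^2t_m\sqrt L/8)$.

Since $t_m\sqrt L\ge L/\sqrt{8\gamma_0}$, for any given $K$ we can choose $\gamma_0$ so that the last three terms are $O(p^{2K})$. It follows that $\hat G\{0\}=1-p+O(p^{2K})$ and $\Delta=O(p^K)$. Decreasing $\gamma_0$ if necessary, (11) yields
$$\int e^{-\kappa t^2/2}|\chi_{\hat\lambda}(t)-\chi_\lambda(t)|\,dt=O(p^K). \tag{12}$$

Finally, complete the square in (2). Write $\exp(-u^{\rm T}\Omega_{SS}u/2)$ as the characteristic function of $\mathrm N(0,\Omega_{SS})$, whose density at $t$ is at most $e^{-\kappa\|t\|^2/2}$ by (6). Changing one factor of the product measure at a time, (12) gives
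$$|w(S;\hat\lambda,y)-w(S;\lambda,y)|\le Cp^K\exp(y_S^{\rm T}\Omega_{SS}^{-1}y_S/2).$$
In the range of (4) the exponent is at most $CL$, with $C$ not depending on $K$. Taking $K$ large and $\gamma_0\le1/(17k)$ proves (E). □

*Proof of Proposition 2(ii).* We select local maxima, as in [19], and then match moments, as in [17]. Put $z_i=(\Omega X)_i/\sqrt{\Omega_{ii}}$, and let
$$\mathcal P(\tau)=\{i:\ |z_i|>\tau,\ \text{and }|z_i|>|z_j|\text{ for all }j\text{ adjacent to }i\}.$$
Let $\hat\tau$ be the least integer in $[(\log m)^{1/4},\log m]$ with
$$|\mathcal P(\tau)|\ge n(\tau):=m\exp(-\tau^2/2+\tau^{3/2}).$$
Let $H_{l,i}$ be the Hermite polynomial for which $EH_{l,i}(u+\xi_i/\Omega_{ii})=u^l$. Let $\tilde X_i$ be $(\Omega X)_i/\Omega_{ii}$ clipped to $[-a,a]$. Define $\hat\lambda$ as the measure with $J$ atoms and moments
$$\hat c_l=\frac1m\sum_{i\in\mathcal P(\hat\tau)}H_{l,i}(\tilde X_i),\qquad l=0,\dots,2J-1 .$$
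Such a measure is unique when it exists and is found by Gaussian quadrature [17]. Put $\hat\lambda=0$ if the construction fails.

All statements below hold outside a negligible event. Fix a small $\eta>0$. Call an index *exceptional* if it is within distance two of one of the following:

- an index $j$ with $|(\Omega^{\rm w}\mathbf 1)_j|>p^{-2/3}$;
- a non-null that has another non-null within distance two;
- a non-null at which, or adjacent to which, some $|\xi_j|$ exceeds $\eta\sqrt L$.

The bound $\|\Omega^{\rm w}\mathbf 1\|^2\le a^Cm$ and Lemma 3 show that there are at most $sp^c$ exceptional indices, for some $c>0$. By Lemma 1 and a union bound,
$$(\Omega X)_j=(\Omega^{\rm s}\mu)_j+\xi_j+O(a^{-3})$$
for every $j$ with $|(\Omega^{\rm w}\mathbf 1)_j|\le p^{-2/3}$.

Suppose that $i$ is a non-null and that $i$ or one of its neighbors is not exceptional. By (6), for every neighbor $j$ of $i$,
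$$|z_i|\ge\sqrt{\Omega_{ii}}\,|\mu_i|-\eta\sqrt L-1,\qquad |z_j|\le\sqrt{(1-\kappa)\Omega_{ii}}\,|\mu_i|+\eta\sqrt L+1 .$$
For small $\eta$, it follows that $i$ belongs to $\mathcal P(\tau)$ and its neighbors do not, for all $\tau\le(1+\eta)\sqrt{2L}$.

Any other non-exceptional index lies in $\mathcal P(\tau)$ only if $|\xi_i|/\sqrt{\Omega_{ii}}>\tau-1$. By Lemma 3, for all integers $\tau$ in this range, $\mathcal P(\tau)$ therefore differs from the set of non-nulls in at most
$$2me^{-(\tau-1)^2/2}+2sp^c \tag{13}$$
indices, after decreasing $c$ if necessary.

The first term of (13) is at most $n(\tau)e^{-\tau^{3/2}/2}$. So the inequality defining $\hat\tau$ fails when $n(\tau)>4s$, and holds at the first $\tau$ with $n(\tau)\le s/2$. Thus $\hat\tau\sim\sqrt{2L}$, and (13) is at most $s\exp(-c'L^{3/4})$ at $\hat\tau$, for some $c'>0$.

Each summand of $\hat c_l$ is bounded by $a^C$. For a non-exceptional non-null, $\tilde X_i=\mu_i+\xi_i/\Omega_{ii}+O(a^{-3})$ and $\tilde X_i=O(\sqrt L)$. Apply Lemma 3 to the rescaled positive and negative parts of $\theta_iH_{l,i}(\mu_i+\xi_i/\Omega_{ii})$, with the argument clipped to $[-a,a]$. The bias from clipping is smaller than any power of $p$, and we obtain
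$$\frac{\hat c_l}{pL^{l/2}}=\int\Big(\frac u{\sqrt L}\Big)^l dF(u)+O(a^{-3}).$$
The map from $J$ distinct atoms and their positive masses to the first $2J$ moments has a nonsingular, confluent Vandermonde Jacobian. Hence the masses of $\hat\lambda$ have relative error $O(a^{-3}+p)$, and its atoms have error $O(a^{-3}\sqrt L)$. In the range of (4), the weights have relative error $O(a^{-3}L)=O(1/a)$. This proves (E). □

*Proof of Theorem 2.* Write $\pi_i=1-T_i^\circ$ and $\hat\pi_i=1-\hat T_i$. For any bounded function $f$ of the data and of independent randomization,
$$E(f\theta_i)=E(f\pi_i). \tag{14}$$

Let $\mathcal A$ be the event that the inequalities in (E) hold, that $\sum_id_i\le s/a$, and that $\sum_i\pi_i\le2s$. The last inequality fails only on a negligible event, by Lemma 3. Together with Markov's inequality, this gives $\mathrm{pr}(\mathcal A^c)\le a^Cp^{k-1}$.

Since $\|\Omega^{\rm w}\mathbf 1\|^2\le a^Cm$, at most $a^Cmp^{4/3}\le s/a$ indices are flagged on $\mathcal A$. If $i$ is not flagged, then
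$$|(\Omega X)_j-Y_j|\le2pa\,(2/p)^{2/3}\le a^{-3}\qquad(j\in B_i).$$
Lemma 2 therefore shows that, on $\mathcal A$,
$$|\hat\pi_i-\pi_i|\le C\pi_i/a+d_i\quad(i\text{ not flagged}),\qquad \sum_{i=1}^m|\hat\pi_i-\pi_i|\le Cs/a. \tag{15}$$

*Validity.* Let $R=\sum_i\hat\delta_i$. On $\mathcal A$, either $R=0$ or $R>\zeta^2s/2$. Since $1/a=\zeta^3$, (5) and (15) give $\sum_i\hat\delta_i(1-\pi_i)\le(\alpha+C\zeta)R$ in both cases. By (14),
$$\mathrm{FDR}\le\alpha+C\zeta+a^Cp^{k-1},\qquad E(N_{10})\le(\alpha+C\zeta)E(R)+a^Cmp^{k-1}. \tag{16}$$
This proves the FDR bound. As $E(R)\le s+E(N_{10})$ and $k\ge3$, it also gives $E(R)\le Cs$.

*Optimality.* Let $\delta$ be any rule with $\mathrm{mFDR}\le\alpha$. Let $e$ and $n_\delta$ be its expected numbers of rejections and missed non-nulls. Then $e\le s/(1-\alpha)$. We claim that
$$E\{N_{01}(\hat\delta)\}\le(1+C\zeta)n_\delta+a^Cmp^k. \tag{17}$$
If $e<\zeta s$, then $n_\delta\ge(1-\zeta)s$, and (17) is immediate.

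Otherwise put $\varphi_i=E(\delta_i\mid\pi_i)$, which is a function of $(\mu_{B_i},\xi_{B_i})$. By (14),
$$E\sum_i\varphi_i=e,\qquad E\sum_i\varphi_i(1-\pi_i-\alpha)\le0,\qquad E\sum_i(1-\varphi_i)\pi_i=n_\delta .$$
Apply Lemma 3 to $\varphi_i$ and to $\varphi_i\pi_i$, using $s\ge m^\gamma$. Outside a negligible event,
$$\sum_i\varphi_i\ge\zeta s/2,\qquad\sum_i\varphi_i(1-\pi_i-\alpha)\le s/a .$$
Let $\mathcal A'$ be the part of $\mathcal A$ on which both inequalities hold.

Put $\varphi_i'=1$ if $i$ is flagged, and $\varphi'_i=\varphi_i$ otherwise. On $\mathcal A'$, (15) gives
$$\sum_i\varphi_i'(\hat T_i-\alpha-\zeta)\le C\zeta^3s-\zeta^2s/2\le-1 .$$
Let $l=\lceil\sum_i\varphi'_i\rceil$. The $l$ smallest $\hat T_i$ have sum at most $\sum_i\varphi'_i\hat T_i+1\le(\alpha+\zeta)l$. Hence $\hat R\ge l>\zeta^2m\hat p$, and $\hat\delta$ rejects at least the $l$ hypotheses with the largest $\hat\pi_i$. Consequently,
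$$\sum_i(1-\hat\delta_i)\hat\pi_i\le\sum_i(1-\varphi'_i)\hat\pi_i .$$
Flagged indices contribute nothing on the right, and on the left they satisfy $\pi_i\le\hat\pi_i=1$. Applying (15) to both sides gives, on $\mathcal A'$,
$$\sum_i(1-\hat\delta_i)\pi_i\le(1+C/a)\sum_i(1-\varphi_i)\pi_i+C\sum_id_i .$$
The complement of $\mathcal A'$ contributes at most
$$2s\,\mathrm{pr}\{(\mathcal A')^c\}+m\,\mathrm{pr}\Big(\sum_i\pi_i>2s\Big)\le a^Cmp^k$$
to the expectation of the left side. Taking expectations and using (14) proves (17).

Now $\mathrm{mFNR}(\delta)\ge n_\delta/m$, while $m-E(R)\ge m(1-Cp)$ for $\hat\delta$. Taking the infimum over $\delta$ in (17) proves (ii). Part (iii) follows from (ii) and Proposition 1.

Finally, if $\limsup\mathrm{mFNR}^*(\alpha)/p<1$, then (ii) shows that $E(R)/s$ is bounded away from zero. Dividing the second inequality in (16) by $E(R)$ completes the proof of (i). □

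*Proof of Proposition 3.* Here $\Omega_{ii}=1/(1-\rho^2)$, so the proof of Proposition 2(ii) applies. By (13), the rule that rejects $\mathcal P(\lfloor(1+\eta)\sqrt{2L}\rfloor)$ makes $o(s)$ errors of each kind in expectation. Hence $\mathrm{mFNR}^*(\alpha)=o(p)$.

The statistic $T_{\mathrm{MG},i}$ decreases in $X_i$. Fix $b'\in(b,\sqrt2)$ and let $S=\{i:X_i>b'\sqrt L\}$. The expected number of non-nulls in $S$ is $o(s)$. Since the blocks are independent, Chebyshev's inequality shows that, for some $c>0$, the set $S$ contains at least $sp^{-c}$ nulls with probability tending to one.

A rule with $\limsup\mathrm{mFDR}<1$ has $E(N_{10})=O(s)$, so it rejects all of $S$ with probability tending to zero. When it does not reject all of $S$, it rejects a subset of $S$. As $\sum_i\theta_i/s$ is uniformly integrable, the rule makes $o(s)$ true discoveries in expectation. Its mFNR is therefore asymptotic to $p$. □
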